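# The Feasible Sets On Which The Golden Ratio Algorithm Converges Strongly For Nonvanishing Operators

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47J25, 49J40, 65K15

**Keywords:** Variational inequalities; Golden ratio algorithm; Weak convergence; Strong convergence; Fejér monotonicity

**Abstract.** Izuchukwu and Shehu proved weak convergence of an adaptive golden ratio algorithm with a backward inertial step. Their operator is quasi-monotone and Lipschitz on bounded sets, has a weakly lower semicontinuous norm and a Minty solution, and does not vanish on the feasible set $C$. We show that the convergence is strong for all such operators if and only if every sequence in $C$ that converges weakly to a support point of $C$ converges in norm. On every other closed convex set we construct a counterexample whose operator is the gradient of a smooth strictly convex function. It remains a counterexample when the upper bound on the step sizes is removed. We determine the worst limiting distance to the weak limit within a factor $\sqrt2$, show that both ends of this estimate are attained, and compute the distance exactly for box-constrained controls. Finally, if $C$ has an exposed face that is not boundedly compact, no deterministic first-order method of Fejér type converges strongly to a solution of every solvable smooth convex problem whose gradient does not vanish on $C$.

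## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\mathcal P:H\to H$ be continuous. We are concerned with the variational inequality problem

$$\text{find }\bar x\in C\text{ such that }\langle\mathcal P\bar x,y-\bar x\rangle\ge0\quad\forall y\in C.\tag{1}$$

A point $\bar x\in C$ with $\langle\mathcal Py,y-\bar x\rangle\ge0$ for all $y\in C$ is called a Minty solution. Every Minty solution solves (1).

The extragradient method [2] approaches (1) with two projections and two evaluations of $\mathcal P$ per step. Malitsky's golden ratio algorithm [3] uses one of each and chooses its own step sizes. Izuchukwu and Shehu [1, Algorithm 3] added a backward inertial step, as follows.

**Algorithm 1.** Fix $\lambda_0,\bar\lambda>0$, $\delta\in[\frac{\sqrt5-1}2,1)$ and $\theta\in(-\frac12,0]$ with $\rho:=\delta(1+\delta)(1+\theta)\ge1$. Choose $y_0,y_1,x_0,w_0\in C$ and put $\theta_0=1$. For $k\ge1$, compute

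$$\lambda_k=\min\Big\{\rho\lambda_{k-1},\ \frac{\theta_{k-1}}{4\delta\lambda_{k-1}}\frac{\|y_k-y_{k-1}\|^2}{\|\mathcal Py_k-\mathcal Py_{k-1}\|^2},\ \bar\lambda\Big\},\qquad\theta_k=\frac{\lambda_k}{\delta\lambda_{k-1}},\tag{2}$$

$$x_k=(1-\delta)y_k+\delta w_{k-1},\qquad w_k=x_k+\theta(x_k-x_{k-1}),\qquad y_{k+1}=P_C(w_k-\lambda_k\mathcal Py_k).\tag{3}$$

Here $P_C$ is the metric projection, and the middle term in (2) is $+\infty$ when $\mathcal Py_k=\mathcal Py_{k-1}$. The case $\theta=0$ is Malitsky's method. We allow $\bar\lambda=\infty$ only where we say so.

Weak convergence is proved in [1, Theorem 3.8] under the following hypotheses.

**Assumption 1.1.**

- (a) A Minty solution exists.
- (b) $\mathcal P$ is Lipschitz on bounded subsets of $C$.
- (c) $\|\mathcal Pv\|\le\liminf_k\|\mathcal Pv_k\|$ whenever $v_k\in C$ converges weakly to $v$.
- (d) $\mathcal P$ is quasi-monotone on $H$: $\langle\mathcal Pv,u-v\rangle>0$ implies $\langle\mathcal Pu,u-v\rangle\ge0$.
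- (e) $\mathcal Px\ne0$ for all $x\in C$.

Strong convergence is proved in [1, Theorem 3.11] for strongly pseudo-monotone Lipschitz operators. We ask when Assumption 1.1 alone gives strong convergence. Hypothesis (e) makes this a question about the geometry of $C$, because it places the weak limit on a supporting hyperplane.

### Related results

Weak convergence of extragradient-type methods for quasi-monotone problems was studied by Liu and Yang [6]. For the golden ratio algorithm, Alacaoglu, Böhm and Malitsky [4] removed the bound $\bar\lambda$, and Soe, Tam and Vetrivel [5] found the sharp range of the averaging parameter.

Examples of weak but not strong convergence are known for averaged nonexpansive iterations [7], subgradient flows [8], the proximal point method [9], alternating projections [10] and gradient projection [11]. The most recent ones concern the Douglas–Rachford method for two normal cones [12] and FISTA [13]. Each treats a specific scheme, and its sets are chosen as part of the construction. In the other direction, Fejér monotone methods can be modified so that they converge strongly [14].

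To our knowledge, counterexamples on an arbitrary prescribed set that admits one, and for the adaptive rule (2) without an upper bound, have not been given. Nor do we know of a result showing that a strongly convergent first-order method must give up Fejér monotonicity.

Several ingredients below are borrowed.

- Moving through successive coordinate planes by small projections is the mechanism of [7,10], and the use of widely separated scales goes back to [8].
- Our spirals are discrete relatives of the self-contracted curves of [16].
- Our condition on $C$ is a Kadec–Klee property, of the kind met in the study of the drop property [15].
- Lemma 3.4 is the energy estimate of [1,3] with a free comparison point.
- Section 3.4 uses a resisting oracle [17], smoothed by infimal convolution as in [18].

### Our contributions

For $x\in C$, define

$$\kappa_C(x):=\sup\Big\{\limsup_i\|z_i-x\|:\ z_i\in C,\ z_i\rightharpoonup x\Big\}\in[0,\infty].$$

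Call $x$ a *support point* if it minimizes $\langle p,\cdot\rangle$ over $C$ for some $p\neq0$.

- Algorithm 1 converges strongly for all initial points and all operators satisfying Assumption 1.1 if and only if $\kappa_C$ vanishes at every support point (Theorem 3.8). Sufficiency follows at once from [1]; the substance is necessity.
- Given a support point $\bar x$ with $\kappa_C(\bar x)>0$ and any other starting point, there is a counterexample with unique solution $\bar x$. Its operator is the gradient of a strictly convex $C^\infty$ function, and it works for all $\bar\lambda\in(0,\infty]$ at once (Theorem 3.7).
- The worst limiting distance from a support point $\bar x$, among runs converging weakly to it, lies between $\kappa_C(\bar x)/\sqrt2$ and $\kappa_C(\bar x)$. A simplex attains the lower end, and the control set used in [1] attains the upper end (Section 4).
- If $C$ has an exposed face that is not boundedly compact, strong convergence fails for every deterministic first-order method of Fejér type, whatever its step sizes, line search or memory (Theorem 3.11).

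### Organization

- Section 2 collects the tools.
- Section 3 contains the constructions and the main theorems.
- Section 4 treats examples and the sharpness of the constants.
- Section 5 gives concluding remarks.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. A closed set is *boundedly compact* if its closed bounded subsets are norm compact. The run *started at* $a\in C$ is the one with $y_0=y_1=x_0=w_0=a$. The unit vectors of $\ell^2$ are $\mathbf e_0,\mathbf e_1,\dots$, and $u(n)$ is the $n$th coordinate of $u$.

**Theorem 2.1** ([1, Theorem 3.8 and (51), (52), (61)]). *Under Assumption 1.1, the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 1 converge weakly to a Minty solution $\bar x$. Moreover $\|x_k-y_k\|\to0$, $\|y_{k+1}-y_k\|\to0$, and $\lim_k\|y_k-\bar x\|$ exists.*

**Lemma 2.2.** *Let $f:H\to\mathbb R$ be convex, with a Lipschitz and sequentially weakly continuous gradient. If $\bar x$ minimizes $f$ over $C$ and $\nabla f(\bar x)\ne0$, then $\mathcal P=\nabla f$ satisfies Assumption 1.1.*

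**Proof.** Monotonicity gives (a) and (d), the Lipschitz property gives (b), and weak continuity gives (c). If $\nabla f$ vanished at a point of $C$, that point would minimize $f$ over $H$. Then so would $\bar x$, which contradicts $\nabla f(\bar x)\ne0$. □

**Lemma 2.3** (Lyapunov's convexity theorem; see [19]). *Let $\Omega$ be a finite nonatomic measure space, let $\chi:\Omega\to[0,1]$ be measurable, and let $\psi_1,\dots,\psi_N$ be integrable. There is a measurable set $A$ with $\int_A\psi_i=\int_\Omega\chi\psi_i$ for all $i$.*

**Definition 2.4.** Let $r>0$ and $0<\varepsilon\le1$. An *$(r,\varepsilon)$-spiral* is a bounded sequence $\{u_j\}_{j\ge0}$ of nonnegative vectors in $\ell^2$, with $\alpha_j:=\|u_{j+1}-u_j\|>0$, such that

- (S1) for each $n$, we have $u_j(n)=0$ for all large $j$;
- (S2) $\langle u_j-u_{j+1},u_i-u_{j+1}\rangle\le0$ whenever $i>j$;
- (S3) $\|u_j\|\ge r$ for all $j$, and $\sum_j\alpha_j^2\le\varepsilon^2$.

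In particular $u_j\rightharpoonup0$.

**Lemma 2.5.** *Let $m\ge1$ be an integer, $0<r<c\sqrt m$ and $0<\varepsilon\le1$. There is an $(r,\varepsilon)$-spiral with $u_0=c(\mathbf e_0+\dots+\mathbf e_{m-1})$ such that each $u_j$ has norm at most $c\sqrt m$, has coordinates in $[0,c]$, and is supported in $m+1$ consecutive indices.*

**Proof.** Choose integers $N_n\ge2$ so large that the angles $\phi_n=\pi/(2N_n)$ satisfy

$$c^2\sum_nN_n\phi_n^2\le\min\{\varepsilon^2,\ mc^2-r^2\}.$$

We proceed in turns $n=0,1,\dots$. Before turn $n$, the current vector is $c_n\mathbf e_n+\dots+c_{n+m-1}\mathbf e_{n+m-1}$, with coefficients in $(0,c]$. During the turn, the term $c_n\mathbf e_n$ is replaced successively by

$$c_n(\cos\phi_n)^l\big(\cos(l\phi_n)\mathbf e_n+\sin(l\phi_n)\mathbf e_{n+m}\big),\qquad l=1,\dots,N_n.$$

This gives (S1) and the claims about coordinates and supports.

For the step that arrives at the angle $\psi=l\phi_n$, we have

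$$u_j-u_{j+1}=\alpha_j(\sin\psi\,\mathbf e_n-\cos\psi\,\mathbf e_{n+m}),\qquad0<\alpha_j\le c\phi_n.$$

This vector is orthogonal to $u_{j+1}$. Hence $\|u_{j+1}\|^2=\|u_j\|^2-\alpha_j^2$, which gives (S3) and the upper bound on the norms.

For $i>j$, the component of $u_i$ in the plane of $\mathbf e_n,\mathbf e_{n+m}$ is a nonnegative multiple of $(\cos\psi',\sin\psi')$ with $\psi\le\psi'\le\pi/2$. Thus $\langle u_j-u_{j+1},u_i\rangle\le0$, and (S2) follows. □

## 3. Main results

We first place a spiral inside $C$. We then show that Algorithm 1 follows suitable slow curves, and build a convex function that leads it along the spiral.

### 3.1. Spirals in the feasible set

**Definition 3.1.** Let $a,\bar x\in C$ and $p\in H$. A spiral $\{u_j\}$ *fits* $(C,a,\bar x,p)$ if, for every sequence of tolerances $\eta_j>0$, there are a linear isometry $U:\ell^2\to H$ and points $q_j\in C$ such that

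$$q_0=a,\qquad\|q_j-\bar x-Uu_j\|\le\eta_j\quad(j\ge0),\qquad\langle p,U\mathbf e_n\rangle=0\quad(n\ge1).\tag{4}$$

**Lemma 3.2.** *Let $a,\bar x\in C$, $p\in H$ and $0<r<\min\{\|a-\bar x\|,\kappa_C(\bar x)\}/\sqrt2$. For every $\varepsilon\in(0,1]$, some $(r,\varepsilon)$-spiral fits $(C,a,\bar x,p)$.*

**Proof.** Translate so that $\bar x=0$. Choose $z_i\in C$ with $z_i\rightharpoonup0$ and $\|z_i\|\to\beta>\sqrt2\,r$. Put $c=\min\{\|a\|,\beta\}/\sqrt2>r$.

Take the $(r,\varepsilon/2)$-spiral of Lemma 2.5 with $m=1$. Precede it by equally spaced points leading from $\|a\|\mathbf e_0$ to $c\,\mathbf e_0$. These steps satisfy (S2), because no later term has a larger zeroth coordinate. If the spacing is fine enough, the result is an $(r,\varepsilon)$-spiral $\{u_j\}$.

Let tolerances $\eta_j$ be given, and set $U\mathbf e_0=a/\|a\|$. Suppose that $U\mathbf e_0,\dots,U\mathbf e_{n-1}$ have been chosen. The projection of $z_i$ onto the span of these vectors and $p$ tends to zero. Hence we can choose a term $z_{i_n}$ and a unit vector $U\mathbf e_n$ orthogonal to that span such that

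$$\|z_{i_n}-\beta U\mathbf e_n\|\le\eta_j\quad\text{for each of the finitely many }j\text{ with }u_j(n)\ne0.$$

Define

$$q_j=\frac{u_j(0)}{\|a\|}\,a+\sum_{n\ge1}\frac{u_j(n)}{\beta}\,z_{i_n}.$$

The coefficients are nonnegative, and their sum is at most one. This is clear on the initial segment. Afterwards $u_j$ has at most two nonzero coordinates, whose sum is at most $\sqrt2\,c=\min\{\|a\|,\beta\}$. Since $0\in C$, we obtain $q_j\in C$ and (4). □

Call a nonempty bounded closed convex set $K$ *thin* if, for every $v\in H$ and $\gamma\in(0,1)$, there is $w\in K$ with $v\notin(1-\gamma)K+\gamma w$. Translations and positive dilations preserve thinness. This notion is needed only in Section 3.4.

**Lemma 3.3.** *Let $\{u_j\}$ be an $(r,\varepsilon)$-spiral and put $B=1+\sup_j\|u_j\|$. Suppose that (4) holds with nonincreasing tolerances $\eta_j\le\alpha_j^2/(8B)$. Set*

$$d_j=q_j-q_{j+1},\qquad K_j=\overline{\operatorname{conv}}\{q_i:i\ge j\}.$$

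*Then:*

- *(i) $q_j\rightharpoonup\bar x$, $\ r-\eta_j\le\|q_j-\bar x\|\le B$, and $0<\|d_j\|\le2\alpha_j$;*
- *(ii) $\bar x\in K_j$, and $\langle d_j,x-q_j\rangle\le0$ for all $x\in K_j$;*
- *(iii) $K_j$ is thin and is not compact.*

**Proof.** Let $\bar x=0$ and $\xi_j=q_j-Uu_j$. Part (i) follows from $\|\xi_j\|\le\eta_j\le\alpha_j/8\to0$.

For $i>j$, (S2) gives $\langle u_j-u_{j+1},u_i-u_j\rangle\le-\alpha_j^2$. Therefore

$$\langle d_j,q_i-q_j\rangle\le-\alpha_j^2+2\alpha_j\eta_j+4B\eta_j\le0.$$

Since $K_j$ is weakly closed, this proves (ii).

For (iii), noncompactness follows from (i). We have $\langle u_i,u_l\rangle\ge0$ for all $i,l$. Also $Uu_i\rightharpoonup0$, and $\{\xi_l\}$ is relatively compact. Hence $\inf_{x\in K_j}\langle Uu_i,x\rangle\ge-o(1)$ as $i\to\infty$. It follows that $\langle Uu_i,\cdot\rangle\ge\gamma r^2-o(1)$ on $(1-\gamma)K_j+\gamma q_i$, whereas $\langle Uu_i,v\rangle\to0$. Thus $w=q_i$ works for large $i$. □

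### 3.2. Following a slow curve

For a run of Algorithm 1, define

$$\mu=\frac{1-\delta}{1-\theta},\qquad s_k=\frac{x_k-\theta x_{k-1}}{1-\theta},\qquad b_k=\frac{|\theta|}{(1-\theta)^2}\|x_k-x_{k-1}\|^2+\frac{\mu\theta_{k-1}}2\|y_k-y_{k-1}\|^2,$$

and

$$E_k(z):=\|s_k-z\|^2+b_k=\frac{\|x_k-z\|^2-\theta\|x_{k-1}-z\|^2}{1-\theta}+\frac{\mu\theta_{k-1}}2\|y_k-y_{k-1}\|^2.\tag{5}$$

**Lemma 3.4.** *For any operator $\mathcal P$, any $\bar\lambda\in(0,\infty]$, all $k\ge2$ and all $z\in C$,*

$$E_{k+1}(z)\le E_k(z)-2\mu\lambda_k\langle\mathcal Py_k,y_k-z\rangle-\frac\mu2\min\{1,\theta_k\}\|s_k-y_k\|^2.\tag{6}$$

**Proof.** The projections defining $y_{k+1}$ and $y_k$, together with $y_k-w_{k-1}=(y_k-x_k)/\delta$, give

$$\langle y_{k+1}-w_k+\lambda_k\mathcal Py_k,z-y_{k+1}\rangle\ge0,\qquad\langle\theta_k(y_k-x_k)+\lambda_k\mathcal Py_{k-1},y_{k+1}-y_k\rangle\ge0.$$

By (2), $4\lambda_k^2\|\mathcal Py_k-\mathcal Py_{k-1}\|^2\le\theta_k\theta_{k-1}\|y_k-y_{k-1}\|^2$, and so

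$$2\lambda_k\langle\mathcal Py_k-\mathcal Py_{k-1},y_k-y_{k+1}\rangle\le\frac{\theta_{k-1}}2\|y_k-y_{k-1}\|^2+\frac{\theta_k}2\|y_{k+1}-y_k\|^2.$$

Combine these three inequalities with the identity

$$\|y_{k+1}-z\|^2=\frac{\|x_{k+1}-z\|^2-\delta\|w_k-z\|^2}{1-\delta}+\delta\|y_{k+1}-w_k\|^2.$$

We obtain

$$\begin{aligned}\frac{\|x_{k+1}-z\|^2}{1-\delta}+\frac{\theta_k}2\|y_{k+1}-y_k\|^2\le{}&\frac{\|w_k-z\|^2}{1-\delta}+\frac{\theta_{k-1}}2\|y_k-y_{k-1}\|^2-2\lambda_k\langle\mathcal Py_k,y_k-z\rangle\\&-(1+\delta)\|w_k-y_{k+1}\|^2+\theta_k\|x_k-y_{k+1}\|^2-\theta_k\|x_k-y_k\|^2.\end{aligned}$$

Next use

$$\|w_k-v\|^2=(1+\theta)\|x_k-v\|^2-\theta\|x_{k-1}-v\|^2+\theta(1+\theta)\|x_k-x_{k-1}\|^2$$

with $v=z$ and with $v=y_{k+1}$. Since $\theta\le0$ and $\theta_k\le(1+\delta)(1+\theta)$, this yields

$$\frac{E_{k+1}(z)-E_k(z)}\mu\le-2\lambda_k\langle\mathcal Py_k,y_k-z\rangle-\theta_k\|x_k-y_k\|^2-\frac{|\theta|(1+\theta)\delta^2}{1-\delta}\|x_k-x_{k-1}\|^2.$$

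As $\delta^2\ge1-\delta$ and $1+\theta\ge|\theta|$, the last term is at most $-\|s_k-x_k\|^2$. Now (6) follows from $\|s_k-y_k\|^2\le2\|s_k-x_k\|^2+2\|x_k-y_k\|^2$. □

In the next lemma the comparison point moves, with the sum of the step sizes as its clock. This is why we never need to know which steps the adaptive rule selects.

**Lemma 3.5.** *Let $f$ be convex and differentiable, let $z:[1,\infty)\to C$ be continuous and piecewise affine with $z(1)=a$, and let $\omega\ge0$ be measurable. Suppose that, for almost every $t$,*

$$\langle-\dot z(t),x-z(t)\rangle\le f(x)+\omega(t)\quad\forall x\in C,\qquad f(z(t'))\le\omega(t)\quad\forall t'\ge t,\tag{7}$$

*and that, for some $\zeta>0$,*

$$\|\nabla f(a)\|^2+\int_1^\infty\big(\omega(t)+t\|\dot z(t)\|^2\big)\,dt\le\zeta^2.\tag{8}$$

*Then, for $\mathcal P=\nabla f$ and any $\bar\lambda\in(0,\infty]$, all iterates $x_k,y_k$ of the run started at $a$ lie within distance $M\zeta$ of the curve. The constant $M$ depends only on $\delta,\theta,\lambda_0$.*

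**Proof.** Put $h_k=\mu\lambda_k$ and $\tau_2=1$. For $k\ge2$, put $\tau_{k+1}=\tau_k+h_k$ and $z_k=z(\tau_k)$. Since $\rho<2$, we have $h_1\le2\lambda_0$ and $h_k\le2h_{k-1}$. Also $h_{k-1}\le\tau_k$ for $k\ge3$. With $M_0=\max\{2,4\lambda_0\}$ and $c_0=\mu/(2M_0)$, it follows that

$$h_{k-1},h_k\le M_0\tau_k,\qquad\frac\mu2\min\{1,\theta_k\}\ge c_0\frac{h_k}{\tau_k}\qquad(k\ge2).$$

Let $W_k$ and $I_k$ be the integrals of $\omega$ and $t\|\dot z\|^2$ over $[\tau_k,\tau_{k+1}]$. The Cauchy–Schwarz inequality gives

$$\|z_{k+1}-z_k\|^2\le\frac{h_k}{\tau_k}I_k\le M_0\zeta^2.\tag{9}$$

By (6), convexity, and the second inequality in (7),

$$E_{k+1}(z_{k+1})\le E_k(z_{k+1})-2h_kf(y_k)+2W_k-c_0\frac{h_k}{\tau_k}\|s_k-y_k\|^2.$$

By (5) and the first inequality in (7),

$$\begin{aligned}E_k(z_{k+1})-E_k(z_k)&=2\int_{\tau_k}^{\tau_{k+1}}\langle-\dot z,y_k-z\rangle\,dt-2\langle s_k-y_k,z_{k+1}-z_k\rangle\\&\le2h_kf(y_k)+2W_k+2\|s_k-y_k\|\,\|z_{k+1}-z_k\|.\end{aligned}$$

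When we add these estimates, the terms in $f(y_k)$ cancel. Young's inequality and (9) then give

$$E_{k+1}(z_{k+1})\le E_k(z_k)+4W_k+I_k/c_0.$$

In the rest of the proof, implied constants depend only on $\delta,\theta,\lambda_0$. We have $x_1=w_1=a$, $\theta_1\le2$ and $\|y_2-a\|\le2\lambda_0\zeta$, so $E_2(a)=O(\zeta^2)$. Summing, we get $E_k(z_k)=O(\zeta^2)$ uniformly in $k$.

Hence $\|x_k-z_k\|=O(\zeta)$ by (5), and $\|x_k-x_{k-1}\|=O(\zeta)$ by (9). Finally, for $k\ge2$,

$$y_k-x_k=\frac\delta{1-\delta}\big(x_k-x_{k-1}-\theta(x_{k-1}-x_{k-2})\big)=O(\zeta).\qquad\square$$

### 3.3. Weak versus strong convergence

**Proposition 3.6.** *Fix $\delta,\theta,\lambda_0$. Let $\bar x$ minimize $\langle p,\cdot\rangle$ over $C$, where $p=0$ is allowed. Let $a\in C$ and $0<r<r'$. Suppose that, for every $\varepsilon\in(0,1]$, some $(r',\varepsilon)$-spiral fits $(C,a,\bar x,p)$. Then there is a strictly convex $f\in C^\infty(H)$ such that:*

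- *(i) $\mathcal P=\nabla f$ is Lipschitz and sequentially weakly continuous;*
- *(ii) $\bar x$ is the unique solution of (1), and $\mathcal P\bar x$ is a positive multiple of $p$;*
- *(iii) for every $\bar\lambda\in(0,\infty]$, the run started at $a$ satisfies $\|x_k-\bar x\|\ge r$ and $\|y_k-\bar x\|\ge r$ for all $k$.*

**Proof.** We may assume $\bar x=0$ and $\|p\|\le1$. Take $\varepsilon\in(0,1]$ with $(3+7M)\varepsilon\le r'-r$, and an $(r',\varepsilon)$-spiral that fits. Let $B=1+\sup_j\|u_j\|$.

*Step 1: the time scales.* Put $t_0=1$. Choose $T_0,T_1,\dots$ recursively so large that, with $t_{j+1}=t_j+T_j$ and $\omega_j=\alpha_j^2/T_j$,

$$T_j\ge t_j,\qquad T_j\ge2^j\alpha_j^{-j},\qquad T_{j+1}\ge8B/\omega_j.\tag{10}$$

Then $\omega_{j+1}\le\omega_j/8$. Now choose $U$ and $q_j$ as in (4), with $\eta_j=\omega_j/(8B)$. Lemma 3.3 applies.

*Step 2: the function.* Choose $\nu_n\in(0,1]$ with $\nu_n\le\omega_j/B^2$ for the finitely many $j$ such that $u_j(n)\ne0$. The quadratic form

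$$Q(x)=\operatorname{dist}(x,U\ell^2)^2+\sum_n\nu_n\langle x,U\mathbf e_n\rangle^2$$

satisfies $0<Q(x)\le\|x\|^2$ for $x\ne0$. Moreover $Q(q_j)\le2\omega_j+2\eta_j^2\le3\omega_j$. By (4) and (S1), $\langle p,q_j\rangle\le\eta_j$ for all large $j$. We can therefore fix $\nu>0$ such that

$$\nu\big(\langle p,q_j\rangle+Q(q_j)\big)\le\omega_j\quad\forall j,\qquad\nu(1+2B)\le\varepsilon.$$

Let $\sigma\in C^\infty(\mathbb R)$ be convex, with $\sigma=0$ on $(-\infty,0]$ and $\sigma'=1$ on $[1,\infty)$. Then $\max\{t-1,0\}\le\sigma(t)\le\max\{t,0\}$. Define

$$f(x)=\nu\big(\langle p,x\rangle+Q(x)\big)+\sum_{j\ge0}f_j(x),\qquad f_j(x)=\omega_j\,\sigma\Big(\frac{\langle d_j,x-q_j\rangle}{\alpha_j^2}\Big).\tag{11}$$

By Lemma 3.3(ii), $f_j$ and $\nabla f_j$ vanish on $K_j$, and in particular at $0$. For $n\ge1$, the $n$th derivative of $f_j$ has norm at most

$$2^n\|\sigma^{(n)}\|_\infty\,\alpha_j^{2-n}/T_j,$$

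which is summable in $j$ by (10). Thus $f$ is $C^\infty$ with a Lipschitz gradient. It is strictly convex because $Q$ is.

The gradient is a continuous affine map plus a uniformly convergent series of weak-to-norm continuous maps. This proves (i). Since $\nabla f(0)=\nu p$ and $f$ is strictly convex, (ii) holds as well.

*Step 3: the curve.* Let $z$ be affine on each $[t_j,t_{j+1}]$, with $z(t_j)=q_j$. Put $\omega(t)=5\omega_j$ on $[t_j,t_{j+1})$.

For $i\le j$ we have $f_i(q_j)=0$. For $i>j$ we have $f_i(q_j)\le4B/T_i\le\omega_{i-1}/2$. Hence $f(q_j)\le2\omega_j$. By convexity, $f(z(t'))\le2\omega_j$ for all $t'\ge t_j$.

Every term of (11) is nonnegative on $C$. Thus, for $x\in C$ and $t\in(t_j,t_{j+1})$,

$$\langle-\dot z(t),x-z(t)\rangle\le\frac{\langle d_j,x-q_j\rangle+\|d_j\|^2}{T_j}\le f_j(x)+5\omega_j\le f(x)+\omega(t).$$

So (7) holds. Using $t_{j+1}\le2T_j$ and $T_j\ge2^j$, we also find

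$$\int_1^\infty\omega\,dt\le5\varepsilon^2,\qquad\int_1^\infty t\|\dot z\|^2dt\le2\sum_j\|d_j\|^2\le8\varepsilon^2,\qquad\|\nabla f(a)\|\le\varepsilon+\sum_j\frac{2\alpha_j}{T_j}\le5\varepsilon.$$

Hence (8) holds with $\zeta=7\varepsilon$. By Lemma 3.3(i), $\|z(t)\|\ge r'-3\varepsilon$ for all $t$. Lemma 3.5 now gives (iii). □

**Theorem 3.7.** *Fix $\delta,\theta,\lambda_0$. Let $\bar x$ be a support point of $C$, let $a\in C$, and let*

$$0<r<\frac1{\sqrt2}\min\{\|a-\bar x\|,\ \kappa_C(\bar x)\}.$$

*There is a strictly convex $C^\infty$ function whose gradient $\mathcal P$ is Lipschitz, satisfies Assumption 1.1, and has $\bar x$ as the unique solution of (1). For every $\bar\lambda\in(0,\infty]$, the run of Algorithm 1 with this operator, started at $a$, satisfies*

$$\|x_k-\bar x\|\ge r\quad\text{and}\quad\|y_k-\bar x\|\ge r\qquad\forall k.$$

**Proof.** Choose $p\ne0$ such that $\bar x$ minimizes $\langle p,\cdot\rangle$ over $C$. Apply Lemma 3.2 with some $r'$ slightly larger than $r$, then Proposition 3.6 and Lemma 2.2. □

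Fix all the parameters of Algorithm 1, with $\bar\lambda<\infty$. For a support point $\bar x$, let $G_C(\bar x)$ be the supremum of $\lim_k\|y_k-\bar x\|$ over all operators satisfying Assumption 1.1 and all initial points for which $y_k\rightharpoonup\bar x$. Such runs exist: take a suitable constant operator and start at $\bar x$.

**Theorem 3.8.** *At every support point $\bar x$ of $C$,*

$$\frac1{\sqrt2}\,\kappa_C(\bar x)\le G_C(\bar x)\le\kappa_C(\bar x).\tag{12}$$

*Moreover, the following statements are equivalent.*

- *(i) Algorithm 1 converges strongly for all initial points and all operators satisfying Assumption 1.1.*
- *(ii) The same holds for those operators satisfying Assumption 1.1 that are Lipschitz gradients of strictly convex $C^\infty$ functions.*
- *(iii) Every sequence in $C$ that converges weakly to a support point of $C$ converges strongly.*

**Proof.** The upper bound in (12) follows from the definition of $\kappa_C$. If $0<r<\kappa_C(\bar x)/\sqrt2$, then $C$ contains a point $a$ with $\|a-\bar x\|>\sqrt2\,r$. The run in Theorem 3.7 converges weakly to $\bar x$ by Theorem 2.1, and stays at distance at least $r$ from it. This proves the lower bound, and also that (ii) implies (iii).

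Clearly (i) implies (ii). Under Assumption 1.1, the weak limit $\bar x$ solves (1) and $\mathcal P\bar x\ne0$, so $\bar x$ is a support point. Hence (iii) implies (i). □

**Remark 3.9.**

(i) On any set that violates (iii), strong pseudo-monotonicity in [1, Theorem 3.11] cannot be replaced by strict monotonicity, even for gradients.

(ii) Taking $p=0$ in Lemma 3.2 and Proposition 3.6 gives a smooth strictly convex counterexample on *every* closed convex set that is not boundedly compact, provided that the operator may vanish. Thus hypothesis (e) removes the obstruction exactly at the points that are not support points.

### 3.4. A lower bound for all methods of Fejér type

One might hope to obtain strong convergence from a different step size rule or a different recursion, while keeping a decreasing energy like (5). We rule this out when $C$ has a large face.

Fix $p\in H$ and put $F=\operatorname{argmin}_C\langle p,\cdot\rangle$. Let $\mathcal F_p$ consist of the convex functions $f:H\to\mathbb R$ with a 1-Lipschitz, sequentially weakly continuous gradient such that

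$$f(\bar x)=\langle p,\bar x\rangle\quad\text{and}\quad\nabla f(\bar x)=p\qquad\text{for some }\bar x\in F.$$

All these functions attain the same minimum value over $C$. If $p\ne0$, their gradients satisfy Assumption 1.1 by Lemma 2.2.

**Definition 3.10.** A *deterministic first-order method* produces, for $k=0,1,\dots$, a query $v_k\in H$, an output $s_k\in H$ and a number $b_k\ge0$. These are arbitrary functions of the earlier answers $(f(v_i),\nabla f(v_i))$, $i<k$. Put $E_k(z)=\|s_k-z\|^2+b_k$.

The method is *of Fejér type on $\mathcal F_p$* if there is $k_0$ such that, for every $f\in\mathcal F_p$, we have $b_k\to0$ and

$$E_{k+1}(z)\le E_k(z)\qquad\text{for all }k\ge k_0\text{ and all }z\in\operatorname{argmin}_Cf.$$

For $p\ne0$, Algorithm 1 is of Fejér type by Lemma 3.4 and Theorem 2.1. So is every deterministic first-order method with Fejér monotone outputs, with $b_k=0$. Line searches and inner loops are included, because the output can be repeated between queries. The method may know $C$, $p$ and the optimal value.

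**Theorem 3.11.** *Suppose that $F$ is not boundedly compact. For every deterministic first-order method of Fejér type on $\mathcal F_p$, there is $f\in\mathcal F_p$ such that $\{s_k\}$ does not converge strongly to a minimizer of $f$ over $C$.*

**Proof.** Suppose the contrary. Then, for every $f\in\mathcal F_p$, there is a minimizer $z$ with $E_k(z)\to0$.

*Step 1: functions built from half-spaces.* Consider a finite or infinite list of closed half-spaces $D_i$ with weights $0<c_i\le2^{-i}$, such that $F\cap\bigcap_iD_i\ne\emptyset$. Put

$$g=\sup_ic_i\operatorname{dist}(\cdot,D_i)^2,\qquad f(x)=\langle p,x\rangle+\min_u\Big\{g(u)+\frac12\|u-x\|^2\Big\}.\tag{13}$$

By the standard properties of the Moreau envelope [20, Chapter 12], $f$ is convex and $\nabla f=p+I-\operatorname{prox}_g$ is 1-Lipschitz. The minimizers of $f$ over $C$ form the set $F\cap\bigcap_iD_i$.

Let $g_N$ be defined by the first $N$ entries of the list. The map $I-\operatorname{prox}_{g_N}$ is a continuous function of finitely many linear functionals. Also $g_N\to g$ uniformly on bounded sets, and strong convexity gives

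$$\|\operatorname{prox}_gx-\operatorname{prox}_{g_N}x\|^2\le(g-g_N)(\operatorname{prox}_{g_N}x).$$

These proximal maps are nonexpansive and have a common fixed point, so they converge uniformly on bounded sets. Hence $\nabla f$ is sequentially weakly continuous, and $f\in\mathcal F_p$.

*Step 2: the resisting oracle.* The oracle keeps a finite list and a thin set $K\subset F$ contained in every listed half-space. Given the query $v_k$ and a number $\gamma_k\in(0,1)$, it does three things:

1. It replaces $K$ by a subset $(1-\gamma_k)K+\gamma_kw$, with $w\in K$, that misses $v_k$.
2. It appends a half-space that contains the new $K$ and misses $v_k$.
3. It answers with the function (13) of the current list.

The homothety in the first operation moves each point of $K$ by at most $\gamma_k\operatorname{diam}K$.

Let $\hat v_k=\operatorname{prox}_gv_k$ for the current $g$. Then $g(\hat v_k)>0$. Otherwise $g$ would have zero derivative at $\hat v_k$, so that $v_k=\hat v_k$, although $g(v_k)>0$.

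Whenever a half-space is appended, we can therefore choose its weight so small that $g$ is unchanged at all earlier points $\hat v_k$. Since $g$ only increases, these points remain the minimizers in (13). All earlier answers remain correct, also for the limiting infinite list.

If the sets $K$ are eventually nested, they have a common point by weak compactness. Such an infinite play is thus the run of the method on a single function in $\mathcal F_p$. Furthermore, the Fejér property for the current finite list gives

$$E_{k+1}(z)\le E_k(z)\qquad\text{for }k\ge k_0\text{ and all }z\text{ in the new }K.\tag{14}$$

*Step 3: a starting point.* Since $F$ is not boundedly compact, $\kappa_F$ is positive somewhere. Lemmas 3.2 and 3.3, applied to $F$, provide a thin noncompact set $K\subset F$.

Play from this set with $\gamma_k=2^{-k-1}$. The composed homotheties converge to a homothety with positive ratio, whose image of $K$ lies in all the successive sets. Thus the set $S$ of minimizers of the resulting function is not boundedly compact. By our supposition, $E_k(a)\to0$ for some $a\in S$.

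There is $\bar x\in S\setminus\{a\}$ with $\kappa_S(\bar x)>0$. Indeed, take a sequence in $S$ that converges weakly but not strongly. If its limit is $a$, replace its terms by their midpoints with another point of $S$.

Fix $0<r<\min\{\|a-\bar x\|,\kappa_S(\bar x)\}/\sqrt2$ and $0<\varepsilon<\min\{1,r/7\}$. Lemmas 3.2 and 3.3, applied to $S$, give $q_j$, $d_j$ and $K_j\subset S$, with $q_0=a$ and $\sum_j\|d_j\|^2\le4\varepsilon^2$.

Choose $k_1\ge k_0$ with $E_{k_1}(a)\le\varepsilon^2$. Keep only the part of the play before $v_{k_1}$ is answered, and replace $K$ by $K_0$. This is allowed, because every half-space listed so far contains $S$.

*Step 4: leading the method along the spiral.* We continue in stages $j=0,1,\dots$. Let $\Phi$ be the composition of the homotheties used since time $k_1$. In stage $j$ we have $K=\Phi(K_j)$, and we call $\Phi(q_j)$ the *marker*.

At the start of the stage, append the half-space

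$$\{x:\langle d_j,x-\Phi(q_j)\rangle\le0\}.$$

It contains $K$ by Lemma 3.3(ii). Then answer queries as in Step 2, taking the numbers $\gamma_k$ from a positive sequence with

$$\operatorname{diam}K_0\sum\gamma_k\le\min\{\|d_j\|,\ 2^{-j-1}\varepsilon\}.$$

If the stage never ended, $s_k$ would converge to a point of the appended half-space. The marker moves by at most $\|d_j\|$ during the stage. Hence, after a finite and positive number of queries,

$$\langle d_j,s_k-\Phi(q_j)\rangle\le2\|d_j\|^2.$$

At that moment we replace $K$ by $\Phi(K_{j+1})$ and begin the next stage. The new marker is $\Phi(q_j)-\pi d_j$, where $\pi\in(0,1]$ is the ratio of $\Phi$. This change increases $E_k(\text{marker})$ by at most $5\|d_j\|^2$.

By (14), the steps of the method do not increase $E_k(\text{marker})$. The homotheties increase its square root by at most $\varepsilon$ in total. Therefore, for all $k\ge k_1$,

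$$\sqrt{E_k(\text{marker})}\le\Big(\varepsilon^2+5\sum_j\|d_j\|^2\Big)^{1/2}+\varepsilon\le6\varepsilon.$$

Since $\|\Phi(q_j)-q_j\|\le\varepsilon$ during stage $j$, we have $\|s_k-q_j\|\le7\varepsilon$ during that stage.

The whole play is the run on a function in $\mathcal F_p$, so $s_k$ converges strongly to some $s$. Using $q_j\rightharpoonup\bar x$, we conclude that

$$r\le\liminf_j\|q_j-\bar x\|\le\liminf_j\|q_j-s\|\le7\varepsilon<r,$$

a contradiction. □

**Remark 3.12.** Take $C=H$ and $p=0$. The theorem then says that, in an infinite-dimensional Hilbert space, no deterministic first-order method is both Fejér monotone and strongly convergent to a minimizer for all convex functions that have a 1-Lipschitz gradient and a minimizer. This remains true when the optimal value is known, so it covers, for example, gradient descent with Polyak's step size. The theorem says nothing about methods that are not of Fejér type.

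## 4. Examples

### 4.1. Examples in a sequence space

**Example 4.1.** Boundedly compact sets and closed balls satisfy condition (iii) of Theorem 3.8. So does the noncompact set

$$\Big\{x\in\ell^2:\sum_n|x(n)|\le1\Big\}.$$

Indeed, its support points have $\ell^1$ norm one. Coordinatewise convergence to such a point from within the set forces convergence in $\ell^1$, and hence in $\ell^2$. On these sets, Assumption 1.1 already gives strong convergence.

**Example 4.2.** Strict convexity of $C$ is not enough. The set

$$\Big\{x\in\ell^2:\ \|x\|\le2,\ \ \sum_{n\ge1}\frac{x(n)^2}n\le x(0)\Big\}$$

is bounded and strictly convex, and has nonempty interior. Its points $\mathbf e_n+\mathbf e_0/n$ converge weakly, but not strongly, to the support point $0$. Theorem 3.7 applies.

**Example 4.3** (The lower bound in (12) is attained). Let

$$C=\Big\{x\in\ell^2:\ x\ge0,\ \sum_nx(n)\le1\Big\}.$$

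The origin is a support point and $\kappa_C(0)=1$. We claim that $G_C(0)=1/\sqrt2$.

Suppose that a run has $y_k\rightharpoonup0$ and $\lim_k\|y_k\|^2>\frac12$. On $C$ we have $\|y\|^2\le\max_ny(n)$. So, for some $\eta>0$ and all large $k$, one coordinate of $y_k$ exceeds $\frac12+\eta$ and all the others are below $\frac12$. Since $\|y_{k+1}-y_k\|\to0$, the index of that coordinate is eventually constant. This contradicts $y_k\rightharpoonup0$, and (12) now gives the claim.

### 4.2. Example in a space of controls

The infinite-dimensional experiments in [1] use the feasible set

$$Z=\{z\in L_2([0,T],\mathbb R^N):\ z_i^-\le z_i(t)\le z_i^+\text{ a.e., }i=1,\dots,N\},\qquad z_i^-<z_i^+.$$

Its support points are the controls that touch a bound on a set of positive measure. Here the upper bound in (12) is attained.

**Theorem 4.4.** *At every support point $\bar x$ of $Z$,*

$$G_Z(\bar x)^2=\kappa_Z(\bar x)^2=\sum_{i=1}^N\int_0^T\big(z_i^+-\bar x_i(t)\big)\big(\bar x_i(t)-z_i^-\big)\,dt.$$

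*In particular, under Assumption 1.1, weak convergence of Algorithm 1 to $\bar x$ guarantees strong convergence if and only if $\bar x$ is a bang–bang control.*

**Proof.** Regard controls as scalar functions on $\Omega=[0,T]\times\{1,\dots,N\}$. Write

$$\Delta=z^+-z^-,\qquad\bar x=z^-+\chi\Delta,\qquad V=(z^+-\bar x)(\bar x-z^-)=\chi(1-\chi)\Delta^2.$$

For $z\in Z$, the inequality $(z^+-z)(z-z^-)\ge0$ reads

$$(z-\bar x)^2\le V+(z^++z^--2\bar x)(z-\bar x).$$

Integrating along a sequence that converges weakly to $\bar x$, we obtain $\kappa_Z(\bar x)^2\le\int V$.

For the converse, assume $\int V>0$, and let $p\ne0$ support $Z$ at $\bar x$. Fix $m\ge1$. Partition $\Omega$ into sets $\Omega_0,\dots,\Omega_m$ with

$$\int_{\Omega_i}V=c^2,\qquad c:=\Big(\frac1{m+1}\int V\Big)^{1/2}.$$

We define $g_0,g_1,\dots$ recursively. For $i=n\bmod(m+1)$, apply Lemma 2.3 on $\Omega_i$ to the functions

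$$\Delta p,\quad\Delta g_0,\ \dots,\ \Delta g_{n-1},\quad\Delta^2(1-2\chi).$$

With the resulting set $A$, put $g_n=\Delta(1_A-\chi)$ on $\Omega_i$ and $g_n=0$ elsewhere. Then $\bar x+g_n\in Z$, the function $g_n$ is orthogonal to $p,g_0,\dots,g_{n-1}$, and

$$\|g_n\|^2=\int_{\Omega_i}\Delta^2\big(1_A(1-2\chi)+\chi^2\big)=\int_{\Omega_i}V=c^2.$$

Set $U\mathbf e_n=g_n/c$, and take any spiral from Lemma 2.5 with these $m$ and $c$. Any $m+1$ consecutive functions $g_n$ have disjoint supports, and the coordinates of $u_j$ lie in $[0,c]$. Thus $q_j=\bar x+Uu_j\in Z$, so the spiral fits $(Z,a,\bar x,p)$ with $a=\bar x+g_0+\dots+g_{m-1}$.

Proposition 3.6, Lemma 2.2 and Theorem 2.1 give

$$G_Z(\bar x)^2\ge mc^2=\frac m{m+1}\int V.$$

Let $m\to\infty$ and use (12). □

The controls in $Z$ that equal $z^-$ on $[0,T/2]$ form a bounded noncompact exposed face. Therefore Theorem 3.11 also applies to $Z$, with $p\neq0$.

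## 5. Conclusion

The weak convergence theorem of [1] can be improved to strong convergence, under the same hypotheses, exactly on those feasible sets where weak convergence to a support point implies norm convergence. On all other sets, strong convergence fails already for gradients of smooth strictly convex functions, with or without the bound $\bar\lambda$. Estimate (12) measures the failure with optimal constants. When an exposed face is not boundedly compact, no deterministic first-order method of Fejér type avoids it.

Two questions are not settled here. Our functions depend on infinitely many linear functionals, so we make no claim about the particular control problems of [1], whose costs depend on a finite-dimensional terminal state. It also remains to identify all feasible sets on which every method of Fejér type fails, since Theorem 3.11 gives only a sufficient condition.
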